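# On the Price of Information Loss for All Model-Free Policy Evaluation Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheikhi and Russo (2024) showed that on one $d$-dimensional diagonal linear system, least-squares temporal difference learning (LSTD) is asymptotically $\Theta(d)$ times less efficient than a model-based estimator. They left open whether all value-based methods share this defect. We prove that they do. Every model-free algorithm loses a factor $\Omega(d)$ on average over the basis in which the dynamics are diagonal, at every sample size $n\ge 2d+16$, provided the spectrum is spread out. Around the instance of Cheikhi and Russo, no model-free algorithm improves even the constant of LSTD in the local minimax sense. If there are only $K$ candidate bases, the unavoidable fraction of the error of LSTD is, in the worst case, asymptotically $1-K^{-2/d}$. We also prove $\Omega(d)$ gaps for all algorithms around decoupled tabular processes and linear quadratic systems.

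## 1 Introduction

A policy can be evaluated by fitting a model of the dynamics or by fitting a value function directly. The second route is cheaper, but prior knowledge can then enter only through the class of value functions. Cheikhi and Russo (2024) observed that very different model classes can induce the same value class, and called this *information loss*.

Their main quantitative result concerns the linear system with dynamics $\lambda I_d$ and reward vector $\mathbf 1_d$. Let $\gamma$ be the discount factor, and put
$$\kappa=\frac{\gamma^2}{(1-\gamma\lambda)^2},\qquad c=\frac{1-\lambda^2}{(1-\gamma\lambda)^2}.$$
They show that the asymptotic errors (traces of limiting covariances) are
$$cd\,(1+\kappa d)\ \text{ for LSTD},\qquad cd\,(1+\kappa)\ \text{ for the diagonal model-based estimator}.\tag{1}$$
They argue that the value representation, rather than LSTD, is responsible for this gap. Their conclusion leaves a formal statement as an open problem.

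**From one algorithm to all algorithms.** We use their notion of a model-free method.

**Definition 1.1.** A *model-free algorithm* takes a value class $\mathbb V$ and a dataset of transitions, and returns an element of $\mathbb V$.

For one fixed model class no gap can hold for all such algorithms, since an algorithm may have that class built in. What the definition does impose is the following.

> *A model-free algorithm must use the same estimator on all model classes that share a value class.*

We therefore consider the classes of dynamics that are diagonal in some given basis. Each has $2d$ parameters, and all induce the linear value functions. A model-based method is told the class, while a model-free method is told $\mathbb V$. Table 1 summarizes the resulting gaps.

| Setting | Previously known (LSTD only) | This paper |
|---|---|---|
| Diagonal dynamics, finite $n$ | Experiments | $\Omega(d)$ for all algorithms (Theorem 4.1, Corollary 4.2) |
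| Each non-scalar diagonal system | Asymptotic variance | Optimal order for coordinate-free algorithms (Theorem 4.3) |
| Near $(\lambda I_d,\mathbf 1_d)$ | Ratio $\frac{1+\kappa d}{1+\kappa}$ | The same ratio for all algorithms, and a sharp law for $K$ bases (Theorem 4.4) |
| Near a linear quadratic system | $\Omega(d)$ | $\Omega(d)$ for all algorithms (Theorem 4.5) |
| Near a decoupled tabular process | Experiments | $\Theta(d)$ for all algorithms, with exact constant (Theorem 5.1) |

*Table 1: Ratio of model-free to model-based error.*

## 2 Related work

The closest results are those of Cheikhi and Russo (2024), and of Tu and Recht (2019) for the average-cost linear quadratic regulator (LQR). Both are asymptotic, and both concern LSTD as the model-free evaluation method. Sun et al. (2019) separate model-based methods from a whole family of model-free methods in problems with exploration. They restrict what the learner observes, whereas here the learner sees all the data.

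Ueno et al. (2011) find the estimating function of least asymptotic variance for model-free evaluation. Duan et al. (2021) and Li et al. (2023) prove minimax bounds over large classes of processes. These works do not address whether an algorithm can adapt to small structured classes.

Rotation invariance is a known obstacle to learning sparse predictors (Ng, 2004; Warmuth et al., 2024). Averaging over the orthogonal group and then applying a Cramér–Rao inequality is the method of Wahl (2021). The new ingredient in Theorem 4.1 is a family of rotations that fix the rewards and barely move the dynamics, yet move the value function.

Theorem 4.4 uses Le Cam's local asymptotic theory (van der Vaart, 1998). Its lower bound for $K$ bases is a finite-length form of the known behavior of the estimation error of random Gaussian codes (Merhav et al., 2010; Bustin and Shamai, 2013). Its upper bound uses the noise-splitting device from the theory of aggregation (Nemirovski, 2000).

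## 3 Problem formulation

Fix $0<\gamma<1$. The value function of a Markov reward process (MRP) is $V(x)=\mathbb E[\sum_{t\ge1}\gamma^{t-1}R_t\mid X_1=x]$. The dataset is one trajectory $D=(X_t,R_t,X_{t+1})_{t\le n}$. Norms are Euclidean for vectors and Frobenius for matrices, unless marked otherwise.

For a parametrized set of models $\mathfrak M$ with a base point, the *local minimax risk* is
$$\mathcal R(\mathfrak M)=\sup_{b>0}\ \liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{M}\ n\,\mathbb E_M[\text{squared error}].$$
The inner supremum is over the models of $\mathfrak M$ whose parameters are within $b/\sqrt n$ of the base point.

Suppose that classes $\mathbb M_i$ share a value class. Then $\mathcal R(\mathbb M_i)$ is the best risk of a method that is told $\mathbb M_i$. By Definition 1.1, $\mathcal R(\bigcup_i\mathbb M_i)$ is the best risk that a model-free algorithm can guarantee on all of them.

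## 4 Linear dynamical systems

The model $(A,\theta)$, with $A$ stable, is
$$X_{t+1}=AX_t+\epsilon_t,\qquad R_t=\theta^\top X_t+\eta_t,$$
where $X_1$, the $\epsilon_t$ and the $\eta_t$ are independent standard Gaussians. A common noise level can be removed by rescaling. The value function is $\beta^\top x$ with $\beta=(I-\gamma A^\top)^{-1}\theta$, and the error is $\|\hat\beta-\beta\|^2$.

For an invertible matrix $T$, let
$$L_T=\{T\,\mathrm{Diag}(a)\,T^{-1}:a\in\mathbb R^d\},\qquad \mathbb M_T=\{(A,\theta):A\in L_T\text{ stable},\ \theta\in\mathbb R^d\}.$$
Thus $\mathbb M_I$ is the diagonal class. Taking $A=0$ shows that every $\mathbb M_T$ induces all linear value functions.

### 4.1 Diagonal linear dynamics: a finite-sample gap

For $U\in O(d)$, let $UD$ be the dataset with all states multiplied by $U$. Call an algorithm *coordinate-free* if $\hat\beta(UD)=U\hat\beta(D)$ for all $U$. Examples include LSTD, Monte Carlo regression, Bellman residual minimization, their ridge versions, and TD started at zero.

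**Theorem 4.1.** Let $A=\mathrm{Diag}(a)$ with $-1<a_1\le\dots\le a_d<1$, and let $\theta$ have nonzero entries. Put
$$p=\max_i\frac1{1-a_i^2},\qquad \omega=\frac{\min_i\theta_i^4}{\max_i\theta_i^2}.$$
Let $1\le\ell<d/2$ be an integer with $\Delta=a_{d+1-\ell}-a_\ell>0$. For every $n\ge1$ and every model-free algorithm,
$$\int_{O(d)}\mathbb E_{(UAU^\top,\,U\theta)}\|\hat\beta-U\beta\|^2\,dU\ \ge\ \frac{\omega\gamma^2}{(1-\gamma a_1)^4}\cdot\frac{\ell(d-2\ell)}{4pn+2d/\Delta^2},$$
where $dU$ is the Haar probability measure. For a coordinate-free algorithm, the same bound holds for $\mathbb E_{(A,\theta)}\|\hat\beta-\beta\|^2$ at the diagonal system itself.

*Proof.* **Symmetrization.** If $D$ comes from $(A,\theta)$, then $UD$ comes from $(UAU^\top,U\theta)$. The integrand is therefore constant for a coordinate-free algorithm.

For a general algorithm, assume that the left side is finite and average out any internal randomness. Set $\bar\beta(D)=\int U^\top\hat\beta(UD)\,dU$, with value zero on the invariant null set where the integral diverges. This estimator is coordinate-free. By Jensen's inequality, its risk at $(A,\theta)$ is at most the left side. So we may assume that $\hat\beta$ is coordinate-free with finite risk. Let $m=\mathbb E_{(A,\theta)}\hat\beta$.

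**Rotations that fix the rewards.** Let $S$ be skew-symmetric with $S\theta=0$. Under the model $(e^{sS}Ae^{-sS},\theta)$, the mean of $\hat\beta$ is $e^{sS}m$. The states and rewards form a nondegenerate Gaussian vector with covariance smooth in $s$, so the likelihood ratio is differentiable in $L^2$ at $s=0$.

The score is $\sum_t\epsilon_t^\top(SA-AS)X_t$. Since $\mathrm{Cov}(X_t)\preceq pI$, its variance is at most $np\|SA-AS\|^2$. The Cramér–Rao inequality gives, for each $i$,
$$(Sm)_i^2\le np\,\|SA-AS\|^2\,\mathrm{Var}(\hat\beta_i).\tag{2}$$

**Choice of rotations.** Write $j'=d+1-j$ and $\Theta=\mathrm{Diag}(\theta)$. For $\ell<i\le d-\ell$, define
$$S^{(i)}=\Theta^{-1}\Bigg(\sum_{j=1}^{\ell}\frac{e_i(e_{j'}-e_j)^\top+e_j(e_i-e_{j'})^\top+e_{j'}(e_j-e_i)^\top}{a_{j'}-a_j}\Bigg)\Theta^{-1}.$$
Each summand is skew-symmetric with zero row sums. Hence $S^{(i)}$ is skew-symmetric and $S^{(i)}\theta=0$.

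The summands have disjoint supports, and $(SA-AS)_{xy}=S_{xy}(a_y-a_x)$. Because $a_j\le a_i\le a_{j'}$,
$$\|S^{(i)}A-AS^{(i)}\|^2\le\frac{2}{\min_k\theta_k^4}\sum_{j=1}^\ell\frac{(a_i-a_j)^2+(a_{j'}-a_i)^2+(a_{j'}-a_j)^2}{(a_{j'}-a_j)^2}\le\frac{4\ell}{\min_k\theta_k^4}.$$
Row $i$ of $S^{(i)}$ is $v^\top/\theta_i$, where
$$v=\sum_{j=1}^\ell\frac{e_{j'}/\theta_{j'}-e_j/\theta_j}{a_{j'}-a_j}$$
does not depend on $i$. So (2) gives $\mathrm{Var}(\hat\beta_i)\ge\omega(v^\top m)^2/(4\ell pn)$ for each of these $d-2\ell$ coordinates.

**Bias against variance.** We have $\|v\|^2\le 2\ell/(\omega\Delta^2)$, because $\omega\le\min_k\theta_k^2$. Since $\beta_k/\theta_k=1/(1-\gamma a_k)$, we also have
$$v^\top\beta=\sum_{j=1}^\ell\frac{\gamma}{(1-\gamma a_j)(1-\gamma a_{j'})}\ge\frac{\ell\gamma}{(1-\gamma a_1)^2}.$$
The bias–variance decomposition and two applications of Cauchy–Schwarz yield
$$\frac{\mathbb E\|\hat\beta-\beta\|^2}{\omega}\ge\frac{(v^\top\beta-v^\top m)^2}{2\ell/\Delta^2}+\frac{(v^\top m)^2}{4\ell pn/(d-2\ell)}\ge\frac{(v^\top\beta)^2}{2\ell/\Delta^2+4\ell pn/(d-2\ell)}.$$
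This implies the claim. ∎

Let $\hat\beta_{\rm diag}$ be the least-squares plug-in estimator for the diagonal class, with the estimated $a_i$ clipped to $[-1,1]$. Run in the basis $U$, it has the same risk at $(UAU^\top,U\theta)$ for every $U\in O(d)$.

**Corollary 4.2.** Let $d\ge4$, $\theta=\mathbf 1_d$ and $\max_i|a_i|\le\rho<1$. Suppose that $\Delta>0$ for $\ell=\lfloor d/4\rfloor$. For every $n\ge2d+16$, the risk of $\hat\beta_{\rm diag}$ is $O(d/n)$, while the average risk of every model-free algorithm is $\Omega(d^2/n)$. The constants depend only on $\gamma,\rho,\Delta$.

The lower bound is immediate from Theorem 4.1. The upper bound is proved in Appendix A.2.

As $n\to\infty$ the spacing of the eigenvalues stops mattering, and only their multiplicities remain.

**Theorem 4.3.** Let $d\ge3$, $\theta=\mathbf 1_d$ and $A=\mathrm{Diag}(a)$ with $\max_i|a_i|\le\rho<1$. Let $r$ be $d$ minus the largest multiplicity of an eigenvalue of $A$. With constants depending only on $\gamma$ and $\rho$:

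1. Every coordinate-free algorithm has $\liminf_n n\,\mathbb E\|\hat\beta-\beta\|^2=\Omega(rd)$.
2. One coordinate-free algorithm has $\limsup_n n\,\mathbb E\|\hat\beta-\beta\|^2=O((1+r)d)$ at every such $A$.

*Proof.* For $r\ge1$, sort the $a_i$ and take $\ell=\lceil r/4\rceil$. If $a_\ell=a_{d+1-\ell}$, then $r\le2\ell-2\le(r-1)/2$, which is impossible. Hence $\Delta>0$. As $r\le d-1$, we have $\ell(d-2\ell)\ge r(d-2)/8$, and Theorem 4.1 gives part 1. Part 2 is proved in Appendix A.3. ∎

For non-scalar $A$, the best coordinate-free algorithm thus loses a factor $\Theta(r)$. This is $\Theta(d)$ whenever the eigenvalues are distinct.

### 4.2 Diagonal linear dynamics: the exact price of information loss

We now take the base point $(\lambda I_d,\mathbf 1_d)$ of Cheikhi and Russo, with $|\lambda|<1$.

**Theorem 4.4.** For every nonempty set $\mathcal T$ of invertible matrices there is a number $\Gamma(\mathcal T)\in[0,d]$, independent of $\gamma$ and $\lambda$, such that
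$$\mathcal R\Big(\bigcup_{T\in\mathcal T}\mathbb M_T\Big)=cd\,\big(1+\kappa\,\Gamma(\mathcal T)\big).$$
It has the following properties.

1. *One basis.* $\Gamma(\{I\})=1$, and $\Gamma(\{T\})\to1$ as $T\to I$.
2. *All nearby bases.* $\Gamma(\mathcal T)=d$ for every neighborhood $\mathcal T$ of $I$. For orthonormal bases, $\Gamma(O(d))=(d+1)/2$.
3. *$K$ bases.* Let $d_K=d(1-K^{-2/d})$. If $|\mathcal T|\le K$ and $q=\max_{T\in\mathcal T}\Gamma(\{T\})$, then
$$\Gamma(\mathcal T)\le\big(\sqrt{d_K}+\sqrt q\big)^2.$$
Conversely, every neighborhood of $I$ contains a set $\mathcal T$ with $|\mathcal T|\le K$ and
$$\Gamma(\mathcal T)\ge d_K-4d_K^{3/4}.$$

The proof is in Appendix B.

Parts 1 and 2 recover exactly the two numbers in (1). A method that is told $\mathbb M_T$, with $T$ near $I$, does essentially as well as the diagonal estimator. No method that is told only $\mathbb V$ can guarantee less than the error of LSTD on these classes.

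Part 3 describes the transition between the two. For the worst $K\ge2$ bases near $I$, the price of not being told the class is a factor $\Theta(\min\{d,\log K\})$. When $d$ and $K$ both tend to infinity, at any relative rate,
$$\frac{\text{best model-free risk}}{\text{risk of LSTD}}=(1+o(1))\big(1-K^{-2/d}\big).$$
Exponentially many classes are therefore necessary and sufficient to force a constant fraction of the error of LSTD.

### 4.3 Linear quadratic control

For stable $A$ and symmetric $Q$, let $P$ solve $P=Q+\gamma A^\top PA$. For a measurable $g:\mathbb R^d\to[-1,1]$, let $\mathbb Q_g$ be the class of models $(A,Q,\tau)$, with $|\tau|<1$, given by
$$X_{t+1}=AX_t+\sqrt{1+\tau g(X_t)}\,\epsilon_t,\qquad R_t=X_t^\top QX_t-\gamma\tau g(X_t)\operatorname{Tr}P+\eta_t.$$
Setting $\tau=0$ gives the LQR class, so $\mathbb Q_g$ has only one extra parameter.

The terms in $\tau$ cancel in the Bellman equation, and $\mathbb E\|X_t\|^2$ stays bounded. Hence $V(x)=x^\top Px+\frac{\gamma}{1-\gamma}\operatorname{Tr}P$, and every $\mathbb Q_g$ has the value class of LQR. We use the error $\|\hat P-P\|^2$ and the base point $(\lambda I,(1-\gamma\lambda^2)I,0)$.

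**Theorem 4.5.** We have $\mathcal R(\mathbb Q_g)=O(d^2)$, with a constant depending only on $\gamma$ and $\lambda$, while
$$\mathcal R\Big(\bigcup_g\mathbb Q_g\Big)\ge\frac{\gamma^2(1-\lambda^2)^2}{2(1-\gamma\lambda^2)^2}\;d(d-1)(d+2).$$

The proof is in Appendix C. The orders $d^2$ and $d^3$ are those found by Tu and Recht for the plug-in estimator and LSTD.

## 5 Markov reward processes with decoupled transition structure

Let the state space be $\{\pm1\}^d$, with a uniform initial state. A model is a tuple $(\alpha,A,\theta_0,\theta)$ with $|\alpha_i|+\sum_j|A_{ij}|\le1$ for all $i$. From state $x$, the next state has independent coordinates with mean vector $\alpha+Ax$. The reward is $\mathcal N(\theta_0+\theta^\top x,1)$. The value function is
$$V(x)=\beta_0+\beta^\top x,\qquad \beta=(I-\gamma A^\top)^{-1}\theta,\qquad \beta_0=\frac{\theta_0+\gamma\alpha^\top\beta}{1-\gamma}.$$

Let $\mathbb D_T$ be the class with $A\in L_T$. Then $\mathbb D_I$ consists of all decoupled processes with two-state components and rewards of this form. For $T$ near $I$, the components are weakly coupled. Every $\mathbb D_T$ has $3d+1$ parameters and induces exactly the separable value functions $\sum_iV_i(x_i)$.

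We use the mean squared error over a uniform state, which equals $(\hat\beta_0-\beta_0)^2+\|\hat\beta-\beta\|^2$. The base point is $(0,\lambda I,0,\mathbf 1_d)$.

**Theorem 5.1.** With $\Gamma$ as in Theorem 4.4,
$$\mathcal R\Big(\bigcup_{T\in\mathcal T}\mathbb D_T\Big)=\frac{1+\kappa d(1-\lambda^2)}{(1-\gamma)^2}+\frac{d}{(1-\gamma\lambda)^2}+c\kappa d\,\Gamma(\mathcal T).$$
In particular, the risk is $\Theta(d)$ for each single $T$ near $I$, and $\Theta(d^2)$ over any neighborhood of $I$.

The proof is in Appendix B.2.

## 6 Conclusion

The inefficiency that Cheikhi and Russo found for LSTD is shared by every algorithm that is told only the value class. Its size is governed by how many structures share that class. A few structures cost a constant factor, and exponentially many can cost the full factor of order $d$.

Two limits of the results should be noted. First, Theorems 4.4, 4.5 and 5.1 are local and asymptotic, and the estimators attaining their upper bounds may depend on the base point. Second, in the tabular and quadratic settings the lower bounds concern small perturbations of the original class. The quadratic case has no analogue of the factor $d$ in Corollary 4.2, because the LQR plug-in estimator already commutes with rotations.

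## References

- L. D. Brown (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.
- R. Bustin and S. Shamai (2013). MMSE of "bad" codes. arXiv:1106.1017.
- D. Cheikhi and D. Russo (2024). On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136.
- A. Dembo, T. Cover and J. Thomas (1991). Information theoretic inequalities. *IEEE Trans. Inf. Theory* 37.
- Y. Duan, M. Wang and M. Wainwright (2021). Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002.
- D. Guo, S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- S. Janson (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.
- G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo and Y. Wei (2023). High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001.
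- N. Merhav, D. Guo and S. Shamai (2010). Statistical physics of signal estimation in Gaussian noise. arXiv:0812.4889.
- A. Nemirovski (2000). *Topics in Non-Parametric Statistics.* Saint-Flour lectures, Springer.
- A. Ng (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML.*
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford (2019). Model-based RL in contextual decision processes. *COLT.*
- S. Tu and B. Recht (2019). The gap between model-based and model-free methods on the linear quadratic regulator. arXiv:1812.03565.
- T. Ueno, S. Maeda, M. Kawanabe and S. Ishii (2011). Generalized TD learning. *JMLR* 12.
- A. van der Vaart (1998). *Asymptotic Statistics.* Cambridge University Press.
- M. Wahl (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.
- A. Wald (1950). *Statistical Decision Functions.* Wiley.
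- M. Warmuth, W. Kotłowski, M. Jones and E. Amid (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.

## A Proofs of the upper bounds in Section 4.1

### A.1 Notations and preliminaries

Here $A$ is diagonal and $\theta=\mathbf 1_d$, so $|\beta_i|\le1/(1-\gamma)$. Let $G=\sum_tX_tX_t^\top$ and $N=\sum_t\epsilon_tX_t^\top$. The unconstrained least-squares estimate satisfies $\hat A-A=NG^{-1}$. Given the states, $\hat\theta-\theta\sim\mathcal N(0,G^{-1})$.

The $d$ coordinate paths $(X_{t,i})_{t\le n}$ are independent. Each is $B^{-1}$ times a standard Gaussian vector, for a bidiagonal $B$ with $\|B\|_{\rm op}\le2$. Its covariance is therefore at least $I/4$.

Now $1/(G^{-1})_{ii}$ is the squared distance from path $i$ to the span of the other paths. Hence $4/(G^{-1})_{ii}$ stochastically dominates $\chi^2_{n-d+1}$. Likewise $4G_{ii}$ dominates $\chi_n^2$. In particular,
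$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{4d}{n-d-1}.\tag{3}$$

Each $N_{ij}$ is a quadratic polynomial in Gaussian variables, with second moment at most $np$. Hypercontractivity (Janson, 1997, Theorem 5.10) gives $\|N_{ij}\|_{L^k}\le(k-1)\sqrt{np}$ for $k\ge2$. Together with the chi-square bounds, this shows that every moment of $\sqrt n\|\hat A-A\|$ is bounded as $n\to\infty$.

For any $\tilde A$ with $\|\tilde A\|_{\rm op}\le1$, the plug-in estimate $\tilde\beta=(I-\gamma\tilde A^\top)^{-1}\hat\theta$ satisfies
$$\tilde\beta-\beta=(I-\gamma\tilde A^\top)^{-1}\big(\hat\theta-\theta+\gamma(\tilde A-A)^\top\beta\big).$$
Therefore
$$\|\tilde\beta-\beta\|^2\le\frac{2}{(1-\gamma)^2}\Big(\|\hat\theta-\theta\|^2+\|(\tilde A-A)^\top\beta\|^2\Big).\tag{4}$$

### A.2 Proof of Corollary 4.2

Clipping can only help, so the diagonal estimates satisfy $|\hat a_i-a_i|\le|N_{ii}|/G_{ii}$. By Cauchy–Schwarz and $\mathbb E(\chi_n^2)^{-4}\le(n-8)^{-4}$,
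$$\mathbb E(\hat a_i-a_i)^2\le\frac{144\,np}{(n-8)^2}.$$
With (3) and (4), this gives risk $O(d/n)$ for $n\ge2d+16$. ∎

### A.3 Proof of Theorem 4.3, part 2

Let $\hat S=(\hat A+\hat A^\top)/2$. Split its sorted eigenvalues into groups at the gaps larger than $n^{-1/4}$. Form $\tilde A$ by replacing each eigenvalue with the mean of its group, clipped to $[-1,1]$. The resulting $\tilde\beta$ is coordinate-free.

By the moment bounds, the event $\|\hat S-A\|\le n^{-1/4}/2$ fails with probability $o(1/n)$. As $\tilde A$ is bounded, this failure contributes $o(1/n)$ to the expectation of the last term of (4).

On the event, for large $n$, the groups match the distinct eigenvalues of $A$ and no clipping occurs. Then $\tilde A=F(\hat S)$ for a fixed map $F$ that is smooth near $A$, with $F(A)=A$. Its derivative $dF$ at $A$ acts as follows.

- Since $F$ commutes with orthogonal conjugation, $dF$ fixes every $SA-AS$ with $S$ skew-symmetric. That is, it preserves the entries $(i,j)$ with $a_i\ne a_j$.
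- It replaces each diagonal block of the perturbation by the multiple of the identity with the same trace.

The matrix $\sqrt n(\hat A-A)$ converges in law to a matrix with independent $\mathcal N(0,1-a_j^2)$ entries (Tu and Recht, 2019, Lemma A.1). Let $W$ be the symmetric part of this limit. Then $dF(W)$ has at most $d+2rd$ nonzero entries. Within each row they are independent and centered, with variance at most one.

The delta method and uniform integrability give
$$n\,\mathbb E\|(\tilde A-A)\beta\|^2\to\mathbb E\|dF(W)\beta\|^2\le\frac{d(1+2r)}{(1-\gamma)^2}.$$
Now apply (3) and (4). ∎

## B Proofs of Theorems 4.4 and 5.1

### B.1 Reduction to a Gaussian problem

Write $\mathrm{mmse}(\xi\mid Y)=\mathbb E\|\xi-\mathbb E[\xi\mid Y]\|^2$. For a nonempty $C\subset\mathbb R^m$ and a linear map $\Psi$, put
$$\mathcal B(C,\Psi)=\sup_\pi\ \mathrm{mmse}(\Psi w\mid w+Z).$$
Here $w\sim\pi$, the prior $\pi$ ranges over finitely supported laws on $C$, and $Z$ is an independent standard Gaussian. We use two standard facts.

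**(F1)** If $C$ is a subspace with orthogonal projector $\Pi$, then $\mathcal B(C,\Psi)=\|\Psi\Pi\|^2$. The estimator $\Psi\Pi(w+Z)$ has this risk, and discretized wide Gaussian priors approach it.

**(F2)** $\mathcal B(C_1\times\mathbb R^{m_2},[\Psi_1,\Psi_2])=\mathcal B(C_1,\Psi_1)+\|\Psi_2\|^2$. With $(Y_1,Y_2)=w+Z$, the estimator $\mathbb E[\Psi_1w_1\mid Y_1]+\Psi_2Y_2$ gives the upper bound. Product priors give the lower bound.

The next lemma is a form of the local asymptotic minimax theorem. We include a proof because our sets $C$ are not convex.

**Lemma B.1.** Consider laws $P_{n,w}$ with targets $\psi_{n,w}$. Suppose that $Y_n\Rightarrow\mathcal N(0,I_m)$ under $P_{n,0}$, and that whenever $w_n\to w$,
$$\log\frac{dP_{n,w_n}}{dP_{n,0}}=w^\top Y_n-\tfrac12\|w\|^2+o_{P_{n,0}}(1),\qquad \sqrt n(\psi_{n,w_n}-\psi_{n,0})\to\Psi w.$$
Then
$$\sup_b\ \liminf_n\ \inf_{\hat\psi}\ \sup_{w\in C,\,\|w\|\le b}n\,\mathbb E_{n,w}\|\hat\psi-\psi_{n,w}\|^2=\mathcal B(C,\Psi).$$

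*Proof.* Take a prior with masses $\pi_j$ at finitely many $w_j\in C$, and let $\Lambda_j$ be the likelihood ratios. Its scaled Bayes risk is at least
$$\sum_{j<k}n\|\psi_{n,w_j}-\psi_{n,w_k}\|^2\ \mathbb E_{n,0}\frac{\pi_j\Lambda_j\,\pi_k\Lambda_k}{\sum_l\pi_l\Lambda_l}.$$
The $\Lambda_j$ converge jointly in law to the Gaussian likelihood ratios. By Fatou's lemma, the lower limit is at least $\mathrm{mmse}(\Psi w\mid w+Z)$. This proves the lower bound.

For the upper bound, fix $b$ and let $C_b$ be the closure of $\{w\in C:\|w\|\le b\}$. On this compact set, the Gaussian problem has a least favorable prior whose posterior mean $f$ is minimax (Wald, 1950). The function $f$ is bounded and continuous. The Bayes risk is weakly continuous in priors on $C_b$, so the maximal risk of $f$ is at most $\mathcal B(C,\Psi)$.

Use the estimator $\psi_{n,0}+f(Y_n)/\sqrt n$. If $w_n\to w$, Le Cam's third lemma gives $Y_n\Rightarrow w+Z$ under $P_{n,w_n}$. The scaled risk therefore tends to the risk of $f$ at $w$. Compactness of $C_b$ completes the proof. ∎

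In all our applications the base chain is ergodic. The one-step log-densities are smooth in the parameter, with derivatives bounded near the base point by polynomials in the observations. A second-order expansion, the ergodic theorem and the martingale central limit theorem then verify the hypothesis of Lemma B.1, once the stationary Fisher information $\mathcal I$ is normalized to the identity. For an unconstrained parameter and a target with derivative $\dot\psi$, (F1) gives the usual value $\operatorname{Tr}(\dot\psi\,\mathcal I^{-1}\dot\psi^\top)$.

### B.2 The risk formulas

Let $p=1/(1-\lambda^2)$ and $u=\mathbf 1_d/\sqrt d$. Define
$$\Gamma(\mathcal T)=\mathcal B\Big(\bigcup_{T\in\mathcal T}L_T,\ H\mapsto H^\top u\Big).$$

**Linear systems.** The stationary covariance is $pI$, so the Fisher form is $p(\|\delta A\|^2+\|\delta\theta\|^2)$. Write $A=\lambda I+H/\sqrt{np}$ and $\theta=\mathbf 1_d+h/\sqrt{np}$. Since $L_T$ is a subspace containing $I$, we have $A\in L_T$ exactly when $H\in L_T$.

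At the base point, $\delta\beta=(\delta\theta+\gamma\,\delta A^\top\beta)/(1-\gamma\lambda)$ and $\gamma\beta=\sqrt{\kappa d}\,u$. Hence
$$\Psi(H,h)=\sqrt{c\kappa d}\,H^\top u+\sqrt c\,h.$$
Lemma B.1 and (F2) give the formula in Theorem 4.4.

**Tabular processes.** The stationary law is uniform, and each coordinate has conditional variance $1/p$. The Fisher form is
$$p\big(\|\delta\alpha\|^2+\|\delta A\|^2\big)+\delta\theta_0^2+\|\delta\theta\|^2.$$
The derivative $\delta\beta$ is as above, and $\delta\beta_0=(\delta\theta_0+\sqrt{\kappa d}\,u^\top\delta\alpha)/(1-\gamma)$. By Lemma B.1 and (F2), the risk is the sum of three terms:

- $(1+\kappa d/p)/(1-\gamma)^2$ from $(\theta_0,\alpha)$;
- $d/(1-\gamma\lambda)^2$ from $\theta$;
- $c\kappa d\,\Gamma(\mathcal T)$ from $A$.

This is the formula in Theorem 5.1. It remains to prove the properties of $\Gamma$.

### B.3 Parts 1 and 2

For a subspace $L$ of matrices with projector $\Pi_L$, the value in (F1) is $\mathbb E\|(\Pi_LZ)^\top u\|^2$. It equals $1$ for diagonal matrices, $(d+1)/2$ for symmetric matrices, and $d$ for all matrices. The projector $\Pi_{L_T}$ is continuous in $T$, and $\bigcup_{U\in O(d)}L_U$ is the space of symmetric matrices. This proves part 1, the bound $\Gamma\le d$, and the value of $\Gamma(O(d))$.

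**Lemma B.2.** Given matrices $B_1,\dots,B_K$ and a neighborhood of $I$, there are $T_1,\dots,T_K$ in that neighborhood and a matrix $E$ such that $E+B_k\in L_{T_k}$ for all $k$.

*Proof.* Take $E=s\,\mathrm{Diag}(1,\dots,d)$. As $s\to\infty$, the matrix $(E+B_k)/s$ tends to a diagonal matrix with simple eigenvalues. It therefore eventually has real simple eigenvalues, and a real eigenvector matrix tending to $I$. ∎

Translating a prior does not change its Bayes risk. By Lemma B.2, every finitely supported prior on $\mathbb R^{d\times d}$ has a translate supported on $\bigcup_{T\in\mathcal T}L_T$, whenever $\mathcal T$ is a neighborhood of $I$. Hence $\Gamma(\mathcal T)=d$.

### B.4 Part 3, upper bound

Let $W=\xi+z$ in $\mathbb R^d$, with $z$ an independent standard Gaussian. Let $J(W)$ be the trace of the Fisher information of $W$, and let $h(W)$ be its entropy. Brown's identity states that $\mathrm{mmse}(\xi\mid W)=d-J(W)$ (Brown, 1971). Stam's inequality states that $J(W)\ge2\pi e\,d\,e^{-2h(W)/d}$ (see Dembo et al., 1991).

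The mutual information is $\mathsf I(\xi;W)=h(W)-\frac d2\log(2\pi e)$. Therefore
$$\mathrm{mmse}(\xi\mid W)\le\phi\big(\mathsf I(\xi;W)\big),\qquad\phi(x)=d\,(1-e^{-2x/d}).\tag{5}$$
On $[0,\infty)$, the function $\phi$ is increasing, concave and 2-Lipschitz, and $\phi(\log K)=d_K$. We also use the Gaussian capacity bound $\mathsf I(\xi;W)\le\frac12\mathbb E\|\xi-x\|^2$, valid for any constant $x$.

Let $H$ have a finitely supported prior on $\bigcup_{k\le K}L_{T_k}$. Let $k=k(H)$ be an index with $H\in L_{T_k}$, and put $\mu=H^\top u$. For $0<\varepsilon<1$, consider the observations
$$Y'=H+Z'/\sqrt\varepsilon,\qquad Y''=H+Z''/\sqrt{1-\varepsilon},$$
with independent standard Gaussian noises. The statistic $\varepsilon Y'+(1-\varepsilon)Y''$ is sufficient for the pair, and it is distributed as $H+Z$. Put $W=\sqrt{1-\varepsilon}\,(Y'')^\top u=\sqrt{1-\varepsilon}\,\mu+z$. Then
$$\mathrm{mmse}(\mu\mid H+Z)\le\mathrm{mmse}(\mu\mid Y',W).$$

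Given $k$, the estimate $(\Pi_{L_{T_k}}Y')^\top u$ of $\mu$ has risk at most $q/\varepsilon$. Consequently
$$\mathsf I(\mu;W\mid Y')\le\log K+\mathsf I(\mu;W\mid Y',k)\le\log K+\frac{(1-\varepsilon)q}{2\varepsilon}.$$
Apply (5) conditionally on $Y'$. Concavity and the Lipschitz bound give
$$\mathrm{mmse}(\mu\mid H+Z)\le\frac{d_K}{1-\varepsilon}+\frac q\varepsilon.$$
The infimum over $\varepsilon$ is $(\sqrt{d_K}+\sqrt q)^2$.

### B.5 Part 3, lower bound

Suppose that $H=u\mu^\top$. Then $H^\top u=\mu$, and $(H+Z)^\top u=\mu+z$ is sufficient for $\mu$. By Lemma B.2, it is enough to find a law on at most $K$ points of $\mathbb R^d$ with
$$\mathrm{mmse}(\mu\mid\mu+z)\ge d_K-4d_K^{3/4}.$$
We may assume that $d_K>1$.

Let $\nu=K^{2/d}-1$, so that $\frac d2\log(1+\nu)=\log K$ and $d\nu/(1+\nu)=d_K$. Draw a codebook $\Xi=(\xi_1,\dots,\xi_K)$ with independent $\mathcal N(0,\nu I)$ entries, and an independent uniform index $j$. Put
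$$W_t=\sqrt t\,\xi_j+z,\qquad \mathsf I(t)=\mathsf I(j;W_t\mid\Xi),\qquad m(t)=\mathrm{mmse}(\xi_j\mid W_t,\Xi).$$
The function $m$ is nonincreasing, and $\mathsf I'(t)=m(t)/2$ (Guo et al., 2005). Also
$$\mathsf I(t)\le\mathsf I(\xi_j;W_t)=\tfrac d2\log(1+t\nu)\le\log K-\tfrac12(1-t)d_K.\tag{6}$$

Let $\iota_k$ be the log-ratio of the densities of $\mathcal N(\xi_k,I)$ and $\mathcal N(0,(1+\nu)I)$ at $W_1$. Then
$$\iota_j=\log K+\frac{\|W_1\|^2}{2(1+\nu)}-\frac{\|z\|^2}2$$
has mean $\log K$ and variance $d_K$. For $k\ne j$ we have $\mathbb E[e^{\iota_k}\mid j,\xi_j,W_1]=1$. Jensen's inequality gives
$$\begin{aligned}\mathsf I(1)&=-\mathbb E\log\Big(\frac1K\sum_ke^{\iota_k-\iota_j}\Big)\ge-\mathbb E\log\big(K^{-1}+e^{-\iota_j}\big)\\&\ge\mathbb E\min\{\iota_j,\log K\}-\log2\ \ge\ \log K-\tfrac12\sqrt{d_K}-\log2.\end{aligned}$$

Since $(1-t)m(t)/2\ge\mathsf I(1)-\mathsf I(t)$ for $t<1$, this bound and (6) yield
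$$m(t)\ge d_K-\frac{3\sqrt{d_K}}{1-t}.$$
Take $t=1-d_K^{-1/4}$. Then $t\,m(t)\ge d_K-4d_K^{3/4}$. The left side is the average, over codebooks, of the Bayes risk for $\mu=\sqrt t\,\xi_j$. Some codebook attains at least this average. ∎

## C Proof of Theorem 4.5

Let $s=1-\gamma\lambda^2$, $p=1/(1-\lambda^2)$ and $X\sim\mathcal N(0,pI)$. At the base point, $P=I$. Perturb $(A,Q,\tau)$ by $(H,B,t)/\sqrt n$.

The scores for the transition mean, the transition variance and the reward are orthogonal. The Fisher form is therefore
$$\mathcal I=p\|H\|^2+\tfrac d2\,t^2\,\mathbb E g(X)^2+\mathbb E\big(X^\top BX-\gamma d\,t\,g(X)\big)^2.\tag{7}$$
The target has derivative $\delta P=\big(B+\gamma\lambda(H+H^\top)\big)/s$. For symmetric $B$ we have $\mathbb E(X^\top BX)^2=p^2\big(2\|B\|^2+(\operatorname{Tr}B)^2\big)$.

**One class.** If $g=0$ almost everywhere, drop the parameter $t$. Otherwise, let $X^\top B_gX$ be the $L^2$ projection of $g(X)$ onto quadratic forms, with $B_g$ symmetric. Then $\mathbb E g^2\ge2p^2\|B_g\|^2$. In terms of $B'=B-\gamma d\,tB_g$,
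$$\mathcal I\ge p\|H\|^2+\tfrac d2t^2\,\mathbb E g^2+2p^2\|B'\|^2,\qquad s\,\delta P=\gamma\lambda(H+H^\top)+\gamma d\,tB_g+B'.$$
Lemma B.1 and (F1) give
$$\mathcal R(\mathbb Q_g)\le\frac1{s^2}\Big(\frac{2\gamma^2\lambda^2d(d+1)}p+\frac{\gamma^2d}{p^2}+\frac{d(d+1)}{4p^2}\Big)=O(d^2).$$

**All classes.** Fix a radius $\varrho>0$. For each traceless symmetric $B$, take $H=0$, and choose $t$ and $g$ by
$$t=\frac{\varrho^2\|B\|}{\gamma d},\qquad t\,g(x)=\frac{x^\top Bx\ \mathbf 1\{\|x\|\le\varrho\}}{\gamma d}.$$
Then $|g|\le1$, so each of these models lies in $\bigcup_g\mathbb Q_g$, within $O(\|B\|/\sqrt n)$ of the base point.

The law of the data depends on $(t,g)$ only through the product $tg$, which is linear in $B$. We thus have a smooth family of dimension $(d-1)(d+2)/2$, with $P=I+B/(s\sqrt n)$. By (7), its Fisher form is positive definite and at most
$$\Big(\frac{p^2}{\gamma^2d}+\delta_\varrho\Big)\|B\|^2,\qquad\delta_\varrho=\mathbb E\big[\|X\|^4\,\mathbf 1\{\|X\|>\varrho\}\big].$$
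Lemma B.1 and (F1) give
$$\mathcal R\Big(\bigcup_g\mathbb Q_g\Big)\ge\frac{(d-1)(d+2)}{2s^2\big(p^2/(\gamma^2d)+\delta_\varrho\big)}.$$
Letting $\varrho\to\infty$ proves the theorem. ∎
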